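# The Approximability of the Proximal Step in Task Tree Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The task tree (TAT) model for multi-task learning describes $m$ tasks with $d$ features by $H$ component matrices, in which the differences between tasks must shrink from layer to layer. It is trained by repeatedly solving a non-convex proximal problem, for which no algorithm with a guarantee has been given. In this paper, we ask how well that problem can be solved in polynomial time. For all $H\ge4$ and $d\ge1$, we show that the best approximation ratio is $\Theta(H+H^{1/2}d^{1/4})$, with universal constants, unless P = NP. The upper bound $10H+2H^{1/2}d^{1/4}$ does not depend on the number of tasks. It is attained by one bottom-up sweep of convex projections followed by soft thresholding. Without the fusion regularizer, the sweep alone has ratio exactly $H$. The matching lower bound comes from a reduction from set splitting. We also prove that exact solution is NP-hard with two layers and one feature, which implies that least-squares seriation is NP-hard with two columns.

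**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Multi-Task Learning, Task Tree, Proximal Problem, Hardness of Approximation

## 1. INTRODUCTION

Many methods in multi-task learning (MTL) find groups of tasks by penalizing the pairwise differences between task parameters. From a computational viewpoint they fall into two categories. Methods in the first category use one layer of groups [12] or several unrelated layers [8], and they lead to convex problems. The second category ties the layers together so that the groups are nested. Its representative is the TAT model of Han and Zhang [9], where *sequential constraints* forbid the distance between two tasks to grow from one layer to the next.

Han and Zhang train the model with the GIST method [7], each iteration of which calls for a proximal problem under those constraints. They split this problem by ADMM into three subproblems and solve each one exactly. However, the subproblem containing the constraints treats every pair of tasks separately, whereas the pairwise differences must all come from one configuration. Since the constraints are non-convex, solving the subproblems exactly gives no guarantee for the proximal problem itself. We are not aware of any upper or lower bound for it.

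In this paper we determine its approximability up to a universal constant for every $H\ge 4$. The answer has two terms. The term $H$ arises because an error in a low layer can persist through all higher layers. The term $H^{1/2}d^{1/4}$ arises from a mismatch peculiar to the TAT model: its constraints act on each feature separately, while its regularizer couples the features through the $\ell_2$ norm.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $m,\ d,\ H$ | The numbers of tasks, features and layers, with $H\ge2$. |
| $\mathbf w_{h,i}$ | The $i$th column of $\mathbf W_h\in\mathbb R^{d\times m}$. |
| $\lvert\cdot\rvert,\ \preceq$ | The elementwise absolute value and order. |
| $(t)_+$ | $\max(t,0)$. |
| $\mathrm{soft}_\kappa(t)$ | $\mathrm{sign}(t)(\lvert t\rvert-\kappa)_+$, applied elementwise. |
| $B$ | $H^{1/2}d^{1/4}$. |

## 2. THE PROXIMAL PROBLEM

For $\mathbf X\in\mathbb R^{d\times m}$, define
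$$\mathcal K(\mathbf X)=\{\mathbf Z:\ |\mathbf z_i-\mathbf z_j|\preceq|\mathbf x_i-\mathbf x_j|\ \ \forall i<j\},\qquad \Omega(\mathbf X)=\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|_2 .$$
We call $\mathbf W=(\mathbf W_1,\dots,\mathbf W_H)$ *feasible* if it satisfies the sequential constraints, i.e., $\mathbf W_h\in\mathcal K(\mathbf W_{h-1})$ for all $h\ge2$.

**Definition 1 (Proximal Problem).** *Given rational $\mathbf V_1,\dots,\mathbf V_H\in\mathbb R^{d\times m}$ and $0\le\lambda_1\le\dots\le\lambda_H$, minimize over feasible $\mathbf W$ the function*
$$F(\mathbf W)=\underbrace{\sum_{h}\|\mathbf W_h-\mathbf V_h\|_F^2}_{E(\mathbf W)}+\underbrace{\sum_h\lambda_h\Omega(\mathbf W_h)}_{P(\mathbf W)}.\tag{1}$$
*An algorithm has ratio $\alpha$ if it always returns a feasible point whose value is at most $\alpha$ times the minimum.*

This is problem (6) of [9], with the step size absorbed into the $\lambda_h$. The non-decreasing order of the $\lambda_h$ is also taken from [9].

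One may wonder why we study problem (1) instead of the full TAT objective, which is a convex loss of $\sum_h\mathbf W_h$ plus $P(\mathbf W)$. The triangle inequality gives $P(\mathbf W)\ge\lambda_1\Omega(\sum_h\mathbf W_h)$, and $(\sum_h\mathbf W_h,\mathbf 0,\dots,\mathbf 0)$ is feasible. So the full objective reduces to a convex problem with one layer, and it gives no reason to prefer a deeper tree. Any such tree is a product of the initialization and the proximal steps. Our lower bounds concern those steps, with arbitrary input $\mathbf V$.

## 3. OPTIMIZATION PROCEDURE

Algorithm 1 has two stages. The first enforces the constraints and ignores the regularizer. The second reduces the regularizer and preserves the constraints.

**Algorithm 1** The sweep-and-shrink algorithm for problem (1).

1. Set $\mathbf X_1=\mathbf V_1$.
2. For $h=2,\dots,H$, let $\mathbf X_h$ be the Euclidean projection of $\mathbf V_h$ onto the convex set $\mathcal K(\mathbf X_{h-1})$.
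3. Set $\beta=\lfloor B\rfloor$ and $\kappa_h=mH\lambda_h/(4\beta)$.
4. For each *anchor* $a\in\{1,\dots,m\}$, define $\mathbf Y^a$ by $\mathbf y^a_{h,i}=\mathbf x_{h,a}+\mathrm{soft}_{\kappa_h}(\mathbf x_{h,i}-\mathbf x_{h,a})$.
5. Output the $\mathbf Y^a$ with the smallest value of $F$.

### 3.1 The Sweep

The sweep never revises a layer, so its errors accumulate. The first lemma shows that they accumulate only in squares.

**LEMMA 1.** *For every feasible $\mathbf W$, the result $\mathbf X$ of steps 1–2 satisfies*

1. $\|\mathbf X_h-\mathbf W_h\|_F^2\le E(\mathbf W)$ *for every $h$;*
2. $E(\mathbf X)\le H\,E(\mathbf W)$.

*The factor $H$ is attained with $m=2$ and $d=1$.*

### 3.2 The Shrinkage

Thresholding brings tasks closer together and hence tightens the constraints on the next layer. This is harmless because all layers share one anchor and the thresholds are non-decreasing.

**LEMMA 2.** *Every $\mathbf Y^a$ is feasible.*

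Averaging over the anchor then gives our upper bound.

**THEOREM 1.** *Algorithm 1 has ratio $10H+2H^{1/2}d^{1/4}$. When all $\lambda_h$ are zero, it has ratio $H$.*

### 3.3 Time Complexity

Step 2 separates over features into $d(H-1)$ convex quadratic programs in $m$ variables, each solvable exactly in polynomial time [11]. After sorting a row of $\mathbf X_{h-1}$, only the constraints between neighbors are needed. On each maximal run of tight constraints, the solution has the same mean as the data, and its increments are, up to sign, those of the previous layer. So each layer multiplies a common denominator by at most $m!$, and bit lengths stay polynomial.

Steps 4–5 take $O(m^3Hd)$ operations, which is the cost reported in [9] for one ADMM iteration. The proof of Theorem 1 leaves room to evaluate the square roots in step 5 with finite precision.

## 4. THEORETICAL ANALYSIS

In this section we show that Theorem 1 is optimal up to a constant.

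**THEOREM 2.** *For every $H\ge4$ and $d\ge1$, no polynomial-time algorithm for problem (1) has ratio $10^{-6}(H+H^{1/2}d^{1/4})$, unless P = NP.*

We have not optimized the constant, so this statement is empty for small $H$ and $d$. The next theorem rules out exact solution in every case.

**THEOREM 3.** *For every fixed $H\ge2$, $d\ge1$ and $\lambda_1,\dots,\lambda_H$, problem (1) is NP-hard.*

Note that $|x_i-x_j|\ge|y_i-y_j|$ holds for all $i,j$ exactly when one permutation sorts both $\mathbf x+\mathbf y$ and $\mathbf x-\mathbf y$. This change of variables multiplies squared distances by two. Hence the case $H=2$, $d=1$, $\lambda_1=\lambda_2=0$ gives the following.

**COROLLARY 1.** *Given a matrix with two columns, it is NP-hard to find the nearest matrix, in Frobenius norm, whose columns are non-decreasing after a common permutation of the rows.*

### 4.1 The Reduction for Theorem 2

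A coloring $\chi:\{1,\dots,n\}\to\{\pm1\}$ *splits* a set if it takes both values on it. Håstad [10] proved that, given $N$ sets of size four, it is NP-hard to distinguish the case where some coloring splits all of them from the case where none splits more than $(7/8+\epsilon)N$. We use the threshold $9N/10$.

**Parameters.** Let $L=H-3$ and $M=\lceil d^{1/4}/\sqrt L\rceil$. Let $R\ge4$ be the least power of $4$ with $R^2\ge4LM$. Put
$$\mu=R^2,\qquad T=dN\mu LM/1000,\qquad c_v=10Rv\quad(0\le v\le n+1).$$
Set $\lambda_h=0$ for $h\le3$ and $\lambda_h=(M-1)/m$ for $h\ge4$, where $m$ is the number of tasks created below.

**Items.** An *item* is a quadruple $(x,y,z,w)$. It gives a task's data in one row of $\mathbf V$: the entries $x,y,z$ in layers $1,2,3$, and the entry $w$ in each of the other $L$ layers. There are three kinds.

- A *pin* has $w=0$. It yields $J$ tasks, each with this data in all $d$ rows.
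- A *post of scale $s$* has $w=s$. It yields $\mu M/s^2$ tasks, each with this data in all $d$ rows.
- A *probe* has $w=0$. For each row $k$ it yields $\mu$ tasks *owned by* row $k$. They have the probe's data in row $k$ and the data of one fixed pin in all other rows.

Here $J$ is the larger of $\lceil400^2T\rceil$ and the number of non-pin tasks.

Pins are too numerous to move. A post acts in all $d$ rows, but the regularizer charges it only a factor $\sqrt d$. A probe task acts in one row and pays in full for any error there. This imbalance produces the factor $d^{1/4}$.

**Gadgets.** Items are grouped in blocks, with $x$ given locally. The blocks are then translated in $x$ to lie at least $10R(n+2)$ apart. Let $\sigma\in\{\pm1\}$.

The *barrier* $\mathrm{Bar}(b,\sigma,s)$ has two blocks:

- the post $(0,\,b-\sigma s,\,\sigma(R-s),\,s)$, together with the pins $(js,\,b,\,\sigma R,\,0)$ for odd $|j|\le R+1$, called *stakes*;
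- the single pin $(0,\,b+\sigma s,\,\sigma(R+s),\,0)$, called the *guard*.

For a set $S=\{v_1,\dots,v_4\}$, put $c_*=c_0$ if $\sigma=1$ and $c_*=c_{n+1}$ if $\sigma=-1$. Put $D_i=|c_{v_i}-c_*|+2R$. The *chain* $\mathrm{Ch}(S,\sigma)$ also has two blocks:

- nine items $t_0,r_1,t_1,\dots,r_4,t_4$ in increasing order of $x$, with a gap of $D_i+\frac12$ on each side of $r_i$. Each $t_i$ has $(y,z,w)=(c_*-\sigma R,\,-\sigma R,\,0)$, and $r_i$ has $(y,z,w)=(c_{v_i}+\sigma R,\,\sigma R,\,0)$. The two ends are pins and the other seven items are probes;
- the single pin $o=(0,\,c_*+\sigma R,\,\sigma R,\,0)$.

For each set $S$ and each $\sigma$, the instance contains its own copies of

- $\mathrm{Ch}(S,\sigma)$;
- $\mathrm{Bar}(c_v+\sigma(R+1),\sigma,1)$ for each $v\in S$;
- $\mathrm{Bar}(\sigma R,\sigma,s)$ for $s=1,4,16,\dots,R$.

The instance has size polynomial in $n$, $N$, $H$ and $d$.

**LEMMA 3.** *If some coloring splits all sets, then some feasible $\mathbf W$ has $F(\mathbf W)\le162\,dN\mu$.*

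**LEMMA 4.** *If some feasible $\mathbf W$ has $F(\mathbf W)<T$, then some coloring splits more than $9N/10$ sets.*

The two lemmas give a gap of $LM/162000$. Since $L\ge H/4$,
$$LM\ge\max(L,\sqrt L\,d^{1/4})\ge\max(H/4,\,B/2)\ge(H+B)/6 .$$
This proves Theorem 2.

### 4.2 Other Regularizers

Increasing the $\lambda_h$ preserves Lemma 4 and changes the value in Lemma 3 continuously. So Theorem 2 also holds for positive, strictly increasing $\lambda_h$.

The experiments in [9] use $\lambda_h=\phi^{h-1}\lambda_1$. Such schedules include, as limits, no penalty and a penalty on the top layer only. Our reduction applies to the former with $M=1$. It applies to the latter with $L=1$, using only layers $1,2,3,H$ in Lemma 4. Thus hardness of order $H+d^{1/4}$ remains for geometric schedules when $\phi$ is part of the input.

If $\Omega$ uses the $\ell_q$ norm, the proofs of Theorems 1 and 2 hold with $d^{1/4}$ replaced by $d^{(1-1/q)/2}$. In particular, the threshold for $\ell_1$ fusion is $\Theta(H)$.

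## 5. RELATED WORK

The closest work is [9], which introduced problem (1) and gave an $O(H)$ algorithm for the constraints on a single pairwise difference. That algorithm is consistent with our lower bounds, which depend on many tasks interacting. In the convex models [8, 12], no such obstruction arises.

Each projection in our sweep is a Lipschitz regression on a line, a type of problem studied in [1]. The analysis of the shrinkage uses elementary soft-thresholding bounds in the spirit of [5].

Corollary 1 concerns the monotone seriation estimator of Flammarion, Mao and Rigollet [6], who noted that no efficient way to compute it was known. Pananjady and Samworth [14] observed NP-hardness for isotonic arrays with an unknown permutation along every axis and growing side lengths. Corollary 1 needs one permutation and two columns. Fitting monotone curves is also studied in [13]. Our proof reduces from the problem of de Berg and Khosravi [2]. It adapts the standard lifting construction for regular subdivisions [3], and is related to the realization of polygon triangulations as Delaunay triangulations [4].

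## 6. CONCLUSION AND FUTURE WORK

We showed that the proximal problem of the TAT model is NP-hard for every $H\ge2$. For $H\ge4$, its best polynomial-time ratio is $\Theta(H+H^{1/2}d^{1/4})$ unless P = NP.

The optimal dependence on $d$ for $H\in\{2,3\}$ and the sharp constants remain open. Our results are worst-case statements, and we have not compared Algorithm 1 with ADMM empirically.

## APPENDIX

### A. PROOF OF LEMMA 1

*Proof.* Write $e_h=\|\mathbf V_h-\mathbf W_h\|_F$, $\delta_h=\|\mathbf X_h-\mathbf W_h\|_F$ and $g_h=\|\mathbf X_h-\mathbf V_h\|_F$. Then $g_1=0$ and $\delta_1=e_1$.

Fix $h\ge2$. By feasibility, each row of $\mathbf W_h$ is a 1-Lipschitz function of the same row of $\mathbf W_{h-1}$. Extend these functions to $\mathbb R$ by linear interpolation with constant tails, and apply them to the rows of $\mathbf X_{h-1}$. The result $\mathbf Z$ lies in $\mathcal K(\mathbf X_{h-1})$ and satisfies $\|\mathbf Z-\mathbf W_h\|_F\le\delta_{h-1}$.

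Since $\mathbf X_h$ is a projection, $\langle\mathbf X_h-\mathbf V_h,\mathbf X_h-\mathbf Z\rangle\le0$. Hence $\langle\mathbf X_h-\mathbf V_h,\mathbf X_h-\mathbf W_h\rangle\le g_h\delta_{h-1}$, which gives
$$e_h^2\ge\delta_h^2+g_h^2-2g_h\delta_{h-1}.\tag{2}$$
The right side is at least $\delta_h^2-\delta_{h-1}^2$. Summing proves the first statement.

The triangle inequality gives $e_h^2\ge(g_h-\delta_h)^2$. Add $h-1$ times this to $H-h+1$ times Eq. (2), and use $2g\delta\le g^2/\theta+\theta\delta^2$ with $\theta=H/(H-1)$. We obtain
$$He_h^2\ge g_h^2+\theta(H-h)\delta_h^2-\theta(H-h+1)\delta_{h-1}^2 .$$
Summing over $h=2,\dots,H$ gives $H\sum_{h\ge2}e_h^2\ge E(\mathbf X)-He_1^2$, which is the second statement.

For tightness, take $\mathbf V_1=(0,0)$ and $\mathbf V_h=(-1,1)$ for $h\ge2$. The sweep costs $2(H-1)$. Taking every $\mathbf W_h=\frac{H-1}{H}(-1,1)$ costs $2(H-1)/H$. ∎

### B. PROOF OF LEMMA 2

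*Proof.* Fix a row, two tasks and $h\ge2$. Let $p,q$ be the entries of the two tasks in $\mathbf X_{h-1}$ minus that of the anchor. Define $p',q'$ likewise in $\mathbf X_h$. Feasibility of $\mathbf X$ gives $|p'|\le|p|$, $|q'|\le|q|$ and $|p'-q'|\le|p-q|$. With $\kappa=\kappa_{h-1}\le\kappa'=\kappa_h$, we must show
$$|\mathrm{soft}_{\kappa'}(p')-\mathrm{soft}_{\kappa'}(q')|\le|\mathrm{soft}_\kappa(p)-\mathrm{soft}_\kappa(q)| .$$
If $\mathrm{soft}_\kappa(p)\,\mathrm{soft}_\kappa(q)>0$, the right side equals $|p-q|$, and the claim holds because $\mathrm{soft}_{\kappa'}$ is 1-Lipschitz. Otherwise the right side equals $(|p|-\kappa)_++(|q|-\kappa)_+$. This is at least $(|p'|-\kappa')_++(|q'|-\kappa')_+$, which bounds the left side. ∎

### C. PROOF OF THEOREM 1

*Proof.* If all $\lambda_h$ vanish, then $\mathbf Y^a=\mathbf X$ and Lemma 1 applies. In general, let $\mathbf W$ be optimal and write $E=E(\mathbf W)$, $P=P(\mathbf W)$. Let $\mathbb E$ denote the average over a uniformly chosen anchor $a$.

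Fix $h$ with $\lambda_h>0$. Write $\mathbf x_{h,i}-\mathbf x_{h,a}=\mathbf u_i+\boldsymbol\nu_i$, where $\mathbf u_i=\mathbf w_{h,i}-\mathbf w_{h,a}$. By the variance identity and Lemma 1,
$$\mathbb E\sum_i\|\mathbf u_i\|_2=\frac2m\Omega(\mathbf W_h),\qquad \mathbb E\sum_i\|\boldsymbol\nu_i\|_2^2\le2\|\mathbf X_h-\mathbf W_h\|_F^2\le2E .$$
For scalars $u,\nu$ and $\kappa>0$ we have
$$|\mathrm{soft}_\kappa(u+\nu)|\le|u|+(|\nu|-\kappa)_+\le|u|+\frac{\nu^2}{4\kappa},$$
$$\big(u+\nu-\mathrm{soft}_\kappa(u+\nu)\big)^2\le\big(\min(\kappa,|u|)+|\nu|\big)^2\le2\kappa|u|+2\nu^2 .$$

The first bound gives $\|\mathbf y^a_{h,i}-\mathbf y^a_{h,a}\|_2\le\|\mathbf u_i\|_2+\|\boldsymbol\nu_i\|_2^2/(4\kappa_h)$. Since $\Omega(\mathbf Y^a_h)\le m\sum_i\|\mathbf y^a_{h,i}-\mathbf y^a_{h,a}\|_2$,
$$\mathbb E\,\lambda_h\Omega(\mathbf Y^a_h)\le2\lambda_h\Omega(\mathbf W_h)+\frac{2\beta}{H}E .\tag{3}$$
The second bound and $\|\mathbf u_i\|_1\le\sqrt d\,\|\mathbf u_i\|_2$ give
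$$\mathbb E\|\mathbf Y^a_h-\mathbf X_h\|_F^2\le\frac{B^2}{\beta}\lambda_h\Omega(\mathbf W_h)+4E .\tag{4}$$
Eqs. (3) and (4) are trivial when $\lambda_h=0$.

Now $E(\mathbf Y^a)\le3E(\mathbf X)+\frac32\sum_h\|\mathbf Y_h^a-\mathbf X_h\|_F^2$ and $E(\mathbf X)\le HE$. Therefore
$$\mathbb E F(\mathbf Y^a)\le(9H+2\beta)E+\Big(2+\frac{3B^2}{2\beta}\Big)P\le(9H+2B)F(\mathbf W),$$
where we used $B^2/\beta\le B+2$. Evaluating $F$ in step 5 within a factor $1+H/(9H+2B)$ thus gives ratio $10H+2B$. The output is feasible by Lemma 2. ∎

### D. PROOF OF LEMMA 3

*Proof.* Let $\chi$ split every set. We use the same solution in each row and move only the probes owned by that row.

In $\mathrm{Ch}(S,\sigma)$, choose one $i$ with $\chi(v_i)=\sigma$ and put $\tau_i=-1$. Put $\tau_j=1$ for the other three indices. Move each $r_j$ to $y=c_{v_j}+\sigma(R+\tau_j)$, and change the $x$-gap on each side of it to $D_j+\tau_j$. The total length is still $2\sum_jD_j+4$, so the end pins stay in place. Each probe moves by at most $3$ in $x$ and at most $1$ in $y$. There are $14$ probes per set, so $E\le140\,dN\mu$.

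We now check feasibility.

*Layers 1 and 2.* Consecutive items of a chain have $|\Delta y|=|\Delta x|$. The stakes of a barrier have equal $y$, and each differs from the post by $s$ in $y$ and by at least $s$ in $x$. Different blocks are farther apart in $x$ than the whole range of $y$.

*Layers 2 and 3.* Every item has $|z|\le2R$ and $|y-c_v|\le2R$ for exactly one $v$. Items with different $v$ have $|\Delta y|\ge6R\ge|\Delta z|$. For $v\in\{0,n+1\}$, all items satisfy $z=y-c_v$. For the other $v$, the points $(y-c_v,z)$ are among
$$\pm(R+2,R+1),\quad\pm(R+1,R),\quad\pm(R,R-1),\quad\chi(v)\cdot(R-1,R).$$
When these seven points are sorted by their first coordinate, consecutive ones have slope $\pm1$.

*Higher layers.* Every item satisfies $w=(R-|z|)_+$, and layers $4,\dots,H$ are equal.

Only posts have nonzero $w$. So for $h\ge4$,
$$\Omega(\mathbf W_h)\le m\sum_i\|\mathbf w_{h,i}\|_2\le m\sqrt d\,N\mu M\Big(8+2\cdot\frac43\Big)\le11\,m\sqrt d\,N\mu M .$$
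The choice of $M$ gives $(M-1)M\le2\sqrt d/L$. Hence $P\le22\,dN\mu$. ∎

### E. PROOF OF LEMMA 4

*Proof.* **Step 1: choosing a row and a layer.** Since $F(\mathbf W)<T\le J/400^2$, every pin has a copy whose entries are all within $1/400$ of its data. For the same reason, in any row of any layer $h\ge4$, the mean entry of the pin tasks is within $1/400$ of zero.

At least $m/2$ tasks are pins. Consider a probe task whose entry in its own row, in a layer $h\ge4$, is $w$. By convexity, its pairs with the pin tasks contribute at least
$$\tfrac{M-1}{2}\,(|w|-0.01)_+$$
to $\lambda_h\Omega(\mathbf W_h)$. Charge this amount to the row owning the task and to layer $h$. Charge each squared error to its own row and layer. No term of $F$ is charged twice. So there are a row and a layer $h^*\ge4$ such that, in this row,
$$(\text{charges in layers }1,2,3)+L\cdot(\text{charges in layer }h^*)<N\mu LM/1000 .\tag{5}$$
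From now on we consider this row only, with the probes it owns. The symbols $x,y,z,w$ denote fitted entries in layers $1,2,3,h^*$.

**Step 2: discarding costly sets.** Call a copy of a probe *good* if $|w|\le0.1$ and each of $x,y,z$ is within $R/2$ of its data. Any other copy contributes to the left side of Eq. (5) at least
$$\min\{R^2/4,\ L(0.01+0.045(M-1))\}\ge LM/100 .$$
Call a copy of a post of scale $s$ *good* if $|w-s|\le s/10$ and $x$ is within $sR$ of its data. Any other copy contributes at least $Ls^2/100$.

Thus a probe or post with no good copy contributes at least $\mu LM/100$, and there are fewer than $N/10$ such items. Call a set *clean* if each of its probes and posts has a good copy. More than $9N/10$ sets are clean.

Keep only the items of clean sets. Represent each probe and post by a good copy, and each pin by its exact data. By feasibility and Step 1, any two representatives satisfy
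$$|\text{difference in layer }h'|\le|\text{difference in layer }h|+0.01\qquad(h<h').\tag{6}$$

**Step 3: the effect of a barrier.** Fix a barrier $\mathrm{Bar}(b,\sigma,s)$. Let $u$ denote either of the coordinates $\sigma(b-y)$ and $R-\sigma z$. In both cases the stakes have $u=0$ and the guard has $u=-s$. We claim that
$$\text{no probe has }u\in[s/4,\,3s/2].\tag{7}$$

The post is within $s$ of some stake in layer 1. By Eq. (6) and $s\ge1$, it has $|u|\le1.01s$. It also has $w\ge0.9s$, while pins have $w=0$. Hence it has $|u|\ge0.89s$ and $|u+s|\ge0.89s$. These three bounds force $u\in[0.89s,1.01s]$ for the post. A probe has $|w|\le0.1$, so its $u$ differs from that of the post by at least $0.79s$. This proves Eq. (7).

Apply Eq. (7) with $u=R-\sigma z$ to the barriers of scales $1,4,\dots,R$. The excluded intervals cover $[1/4,3R/2]$. A probe whose data in layer 3 is $\sigma R$ has $u\le R/2$, so it satisfies
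$$\sigma z>R-\tfrac14 .\tag{8}$$

**Step 4: the effect of a chain.** Call the probe $r_i$ of $\mathrm{Ch}(S,\sigma)$ *inner* if $\sigma(y-c_{v_i})<R-\frac12$. We claim that every chain has an inner probe. We treat $\sigma=1$; the case $\sigma=-1$ is its mirror image.

Suppose that no $r_i$ is inner. Eq. (7) for $\mathrm{Bar}(c_{v_i}+R+1,1,1)$ gives $y(r_i)>c_{v_i}+R+\frac34$.

For $i=1,2,3$, Eq. (8) gives $z(t_i)<-R+\frac14$. The pin $o$ has $y=z=R$, and $y(t_i)<R$. So Eq. (6) gives $y(t_i)<-R+0.26$. The end pins have $y=-R$. Summing over the eight consecutive pairs of the chain,
$$\sum|\Delta y|>2\sum_iD_i+8\cdot\tfrac34-6\cdot0.26=2\sum_iD_i+4.44 .$$
On the other hand, the data gaps in $x$ are at least $12R$, so the order in $x$ is preserved. Thus $\sum|\Delta x|=2\sum_iD_i+4$, and Eq. (6) gives $\sum|\Delta y|\le2\sum_iD_i+4.08$. This is a contradiction.

**Step 5: the coloring.** No element $v$ has inner probes of both signs. Indeed, two such probes lie on opposite sides of $c_v$ and have $|\Delta y|<2R-1$. By Eq. (8) they have $|\Delta z|>2R-\frac12$, contradicting Eq. (6).

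Put $\chi(v)=\sigma$ if $v$ has an inner probe of sign $\sigma$, and choose $\chi(v)$ arbitrarily otherwise. By Step 4, $\chi$ splits every clean set. ∎

### F. PROOF OF THEOREM 3

*Proof.* We first treat $H=2$, $d=1$ and $\lambda_1=\lambda_2=0$. A task is then a point $(x,y)$, and feasibility means $|\Delta y|\le|\Delta x|$ for all pairs.

By [2], satisfiability is NP-hard for formulas of the following kind. Each clause has at most three literals, all positive or all negative. The formula is drawn without crossings, with the variables $1,\dots,n$ on a line, the positive clauses above it and the negative clauses below it. The drawing implies:

(∗) If $a<b$ lie in a common clause, then every clause of the same sign is contained in $[a,b]$ or disjoint from $(a,b)$.

Unit propagation preserves (∗), so we may assume that each clause has two or three variables. By adding unused variables, we may assume that $n\ge100$ and that there are at most $n$ clauses. Put $\eta=n^{-7}$ and $\varepsilon=n^{-14}$.

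**Heights.** Fix a sign. In the sums below, $a<b$ ranges over the pairs lying in a common clause of that sign. Put
$$p_{ab}(i)=(i-a)(b-i),\qquad u_i=\sum(p_{ab}(i))_+\in[0,n^4].$$
For a clause $C$ of that sign, let $\theta_{ab}=1$ if $C$ meets $(a,b)$, let $\theta_{ab}=\frac12$ if $C=\{a,b\}$, and let $\theta_{ab}=0$ otherwise. Define
$$G_C(i)=\sum\big[(p_{ab}(i))_+-\theta_{ab}\,p_{ab}(i)\big].$$
Every term is nonnegative, and by (∗) every term vanishes when $i\in C$.

When $i\notin C$, we have $G_C(i)\ge\frac12$. If $|C|=2$, this follows from the term of the pair $C$. If $|C|=3$, it follows from the term of the consecutive pair of $C$ surrounding $i$, or of the outer pair if there is none.

Expanding the quadratics gives $G_C(i)=u_i+A(i-\xi)^2+\text{const}$, where $A=\sum\theta_{ab}\in[\frac12,n^2]$ and $\xi\in[1,n]$. Put $\rho=9/(2\eta A)\in[4n^5,9n^7]$. The squared distance from $(3\xi,1+\rho)$ to $(3i,1-\eta u_i)$ is then
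$$q_C(i)=\gamma_C+9G_C(i)/A+\eta^2u_i^2 ,\tag{9}$$
where $\gamma_C$ does not depend on $i$. Evaluating at any $i\in C$ shows that $\gamma_C\le\rho^2+27n^4$.

**The instance.** Let $\Gamma=\sum_C\gamma_C$, summed over the clauses of both signs. A positive clause gives one task with data $(3\xi,1+\rho)$. A negative clause gives one task with data $(3\xi,-1-\rho)$.

Write $u_i^\pm$ for the heights of the two signs, and define $l_i,o_i$ by $o_i\pm l_i=\pm(1-\eta u_i^\pm)$. Then $l_i\in[1-n^{-3},1]$ and $|o_i|\le n^{-3}$. Place pins at $(3i\pm l_i,o_i)$ for $1\le i\le n$, and at $(j,0)$ for all integers $j\in[-n^9,1]\cup[3n+2,n^9]$. Each pin has $\lceil(\Gamma+1)/\varepsilon^2\rceil$ copies, which is polynomially many. We call $[3i-l_i,3i+l_i]$ *window $i$*.

**Completeness.** Suppose the formula is satisfiable. Leave the pins in place. Send each clause task to $(3i,o_i\pm l_i)$, where $i$ is a variable satisfying the clause and $\pm$ is its sign. Each window uses at most one of its two points, so the solution is feasible. By Eq. (9), its cost is at most $\Gamma+n^{-5}$.

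**Soundness.** Suppose a feasible solution costs at most $\Gamma+n^{-4}$. Then every pin has a copy within $\varepsilon$ of its data. Let $(x,y)$ be the fitted point of a positive clause $C$.

If $|x|>n^9$, its cost exceeds $\gamma_C+1$. If $y\le\frac34$, its cost is at least $\rho^2+\rho/2>\gamma_C+1$.

Otherwise $x$ lies in some window $i$. This is because every other $x\in[-n^9,n^9]$ is within $0.51$ of a pin's abscissa, which forces $y<\frac34$. With $\delta=|x-3i|$, the nearer pin of the window gives
$$y\le1-\eta u_i^+-\delta+2\varepsilon .\tag{10}$$
The cost is therefore at least
$$q_C(i)-6n\delta+2(\rho+\eta u_i^+)(\delta-2\varepsilon)\ \ge\ q_C(i)-4(\rho+1)\varepsilon\ \ge\ q_C(i)-n^{-6}.$$

So the clause always costs at least $\gamma_C-n^{-6}$. By Eq. (9), it costs at least $\gamma_C+n^{-2}$ unless $y>\frac34$ and $x$ lies in a window $i\in C$. The same holds for negative clauses with $y$ reflected.

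The bound on the total cost now shows that each clause costs at most $\gamma_C+n^{-4}+n^{-5}$. Hence each clause task lies in the window of one of its variables, with $y>\frac34$ for a positive clause and $y<-\frac34$ for a negative one. By Eq. (10), it has $\delta<\frac14+2\varepsilon$. Clauses of opposite signs cannot share a window, since they would have $|\Delta y|>\frac32$ and $|\Delta x|<1$. Giving each variable the sign of the clauses in its window satisfies the formula.

**General parameters.** Extra rows and extra top layers with zero data do not change the minimum of $E$. For fixed $\lambda_1,\dots,\lambda_H$, multiply the data by $K$. The scaled completeness solution then costs at most $K^2(\Gamma+n^{-5})+KP_0$, where $P_0$ is polynomially bounded. For an unsatisfiable formula, every feasible solution costs more than $K^2(\Gamma+n^{-4})$. A polynomially large $K$ separates the two cases. ∎
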